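# Expressive Power and Depth of Mixed Temporal Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal graph neural networks pass messages either globally or locally in time, and Wałęga and Rawson showed that neither mechanism subsumes the other. We study networks that contain layers of both types. We show that one sequence of layer types is at most as expressive as another if and only if it is a subsequence of it. We then determine how many layers are needed to reach the full power of such networks. On temporal graphs with $N$ nodes and $T$ snapshots, $N-1$ layers suffice for either mechanism alone, but their combination needs $\Theta(N\min(N,T))$ layers. For $2\le T=o(N)$ we obtain the sharp value $(1-o(1))N(T-1)$. The lower bound holds on sparse graphs with two colours, even if every layer may use both mechanisms at once.

## Introduction

Message-passing graph neural networks compute node embeddings by repeatedly aggregating over neighbours. Their distinguishing power is that of the 1-dimensional Weisfeiler-Leman algorithm (1-WL), with one layer per iteration (Morris et al. 2019; Xu et al. 2019). Consequently, on a graph with $N$ nodes, nothing is gained after $N-1$ layers.

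In their temporal versions (MP-TGNNs), a node also aggregates over its past edges. A message along such an edge carries either the embedding that the neighbour had when the edge occurred, or the embedding that it has now. Wałęga and Rawson (2025) call these mechanisms *global* and *local*. They proved that the two are incomparable in general, and that the local one is stronger when node colours are constant in time.

Incomparability suggests an immediate improvement, which is to choose the mechanism separately in each layer. Does the order of the layers then matter? Do a few switches between the mechanisms suffice? Is the combined power still reached at linear depth? We answer these three questions.

**Contributions.** We prove the following results.

- We compare all sequences of global and local layers. Their expressive power is ordered exactly by the subsequence relation, so the $2^k$ architectures of depth $k$ are pairwise incomparable. We also determine the order on colour-persistent graphs. Both comparisons of Wałęga and Rawson are special cases.
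- As a baseline, we show that each mechanism alone reaches its full power after $N-1$ layers, whatever the number $T$ of snapshots.
- Our main result is a temporal graph with two nodes that mixed models can distinguish, but only with at least $(T-1)(N-10T)$ layers and $2(T-2)$ switches of mechanism. For suitable $T$, the depth is quadratic in the total number of nodes, edges and colour changes.
- We prove an upper bound that matches this in the leading term and in the order of the second term.

The table summarises the depth bounds, with $k=T-1$.

| Models | Lower bound | Upper bound |
|---|---|---|
| global or local, $N\ge10$ | $N-2$ (known for static graphs) | $N-1$ |
| mixed, $T\ge2$ and $N\ge 10T+2$ | $kN-10k(k+1)$ | $kN-k(k-1)/2$ |
| mixed, $T$ unrestricted | $N^2/40-N$ | $N(N+1)/2$ |

## Background

**Temporal graphs.** A *temporal graph* is a sequence $(G_1,t_1),\dots,(G_T,t_T)$ with real time points $t_1<\dots<t_T$. Each *snapshot* $G_i=(V,E_i,c_i)$ is a simple undirected graph with a node colouring $c_i$, and $N=|V|$. The temporal graph is *colour-persistent* if all $c_i$ coincide. A pair $(v,t_i)$ is a *timestamped node*.

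**Temporal graph neural networks with message passing.** Following Wałęga and Rawson (2025), a model starts from $\mathbf h^{(0)}_v(t_i)=c_i(v)$ and computes

$$\mathbf h^{(\ell)}_v(t_i)=\mathsf{COM}^{(\ell)}\Big(\mathbf h^{(\ell-1)}_v(t_i),\ \mathsf{AGG}^{(\ell)}\{\!\{(\bigstar,g(t_i-t_j))\mid j\le i,\ \{u,v\}\in E_j\}\!\}\Big).$$

The functions $\mathsf{COM}^{(\ell)}$, $\mathsf{AGG}^{(\ell)}$ and $g$ are arbitrary. The layer is *global* if $\bigstar=\mathbf h_u^{(\ell-1)}(t_j)$, and *local* if $\bigstar=\mathbf h_u^{(\ell-1)}(t_i)$. A model *distinguishes* two timestamped nodes if their embeddings differ in some layer.

**Weisfeiler-Leman algorithm.** We describe refinement by partitions of $V$. We write $|P|$ for the number of classes of $P$, and $P\wedge Q$ for the coarsest common refinement of $P$ and $Q$. The partition into colour classes of $c_i$ is $C_i$, and the partition into singletons is called *discrete*.

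Two nodes share a class of $\mathsf{nb}_j(P)$ if they have equally many $E_j$-neighbours in each class of $P$. An iteration of 1-WL on $G_j$ replaces $P$ by $P\wedge\mathsf{nb}_j(P)$. If this changes nothing, $P$ is *$E_j$-equitable*.

## Related Work

Weisfeiler-Leman analyses of temporal models were given by Gao and Ribeiro (2022), Souza et al. (2022) and Heeg et al. (2025). The closest work is that of Wałęga and Rawson (2025), who characterise each mechanism by 1-WL on a knowledge graph with $NT$ nodes. Sälzer, Wałęga, and Lange (2025) relate global models to product logics, and Kummer et al. (2026) use both knowledge graphs to study sparse subnetworks. In these three papers a model uses one mechanism throughout.

On static graphs, 1-WL can need $(1-o(1))N$ iterations (Krebs and Verbitsky 2015). Kiefer and McKay (2020) improved this to at least $N-2$ for every $N\ge10$. Superlinear bounds are known in higher dimensions (Grohe et al. 2023). For temporal graphs, Stamm, Naima, and Schaub (2025) study a time-reversed relative of global refinement. For uniform initial colours they bound its number of iterations by twice the number of temporal edges. We know of no earlier superlinear lower bound for message passing over temporal neighbourhoods.

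Our constructions use parity gadgets in the style of Cai, Fürer, and Immerman (1992). They also use a refinement that runs down a long graph and back, as in the work of Krebs and Verbitsky and of Kiefer and McKay. The new step is to force this run to be repeated on the same nodes at each time point, one repetition after another.

## Mixed Weisfeiler-Leman Characterisation

We first let the mechanism depend on the layer. To strengthen our lower bound, we also admit *joint* layers, in which $\bigstar$ is the pair $(\mathbf h_u^{(\ell-1)}(t_j),\mathbf h_u^{(\ell-1)}(t_i))$.

**Definition 1.** A *schedule* is a word $w$ over $\{\mathsf G,\mathsf L,\mathsf J\}$. In a *$w$-model*, layer $\ell$ is global, local or joint according to the $\ell$th letter of $w$. A schedule is *mixed* if it uses only $\mathsf G$ and $\mathsf L$.

A *state* is a tuple $\Pi=(\Pi_1,\dots,\Pi_T)$ of partitions of $V$. Refinement of states is understood coordinatewise. The letters act on states by

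$$\begin{aligned}
\mathsf G(\Pi)_i&=\Pi_i\wedge\textstyle\bigwedge_{j\le i}\mathsf{nb}_j(\Pi_j),\\
\mathsf L(\Pi)_i&=\Pi_i\wedge\textstyle\bigwedge_{j\le i}\mathsf{nb}_j(\Pi_i),\\
\mathsf J(\Pi)_i&=\Pi_i\wedge\textstyle\bigwedge_{j\le i}\mathsf{nb}_j(\Pi_j\wedge\Pi_i).
\end{aligned}$$

Each operator refines its argument and is monotone with respect to refinement. Let $\Pi^w$ be the result of applying the letters of $w$, from left to right, to $(C_1,\dots,C_T)$.

**Lemma 2.** *Some $w$-model distinguishes $(u,t_i)$ from $(v,t_i)$ if and only if $u$ and $v$ lie in different classes of $\Pi^w_i$.*

*Proof.* By induction on the length of $w$, embeddings at time $t_i$ are constant on the classes of $\Pi_i^w$. Indeed, nodes in one class have equal previous embeddings and receive equal multisets of messages along each $E_j$.

Conversely, let $g$ be the identity, and let all combination and aggregation functions be injective on the finitely many arguments that occur. For fixed $i$, the value $t_i-t_j$ determines $j$. The same induction now shows that the embeddings at time $t_i$ induce exactly $\Pi^w_i$. ∎

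In this situation we say that $w$ *separates* $u$ and $v$ at time $i$. From now on we identify time points with their indices.

It suffices to compare nodes of one graph at one time. Given any two timestamped nodes, take a copy of the graph of each, shift time so that the two nodes are simultaneous, and form the disjoint union. At a time point missing from one copy, give that copy no edges and the colours of its first snapshot. This preserves all original embeddings and colour-persistence, and at most doubles $N$ and $T$.

## Relative Expressiveness of Schedules

We write $w\preceq w'$ if any two timestamped nodes distinguished by some $w$-model are distinguished by some $w'$-model. Inserting layers cannot reduce expressive power. It turns out that there are no other inclusions.

**Theorem 3.** *For mixed schedules, $w\preceq w'$ if and only if $w$ is a (not necessarily contiguous) subsequence of $w'$.*

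*Proof sketch.* We build a chain of parity gadgets, one for each letter of $w$. A distinction can cross a gadget only in a layer of the corresponding type. ∎

Hence no fixed number of switches captures all mixed models. Moreover, the shortest mixed schedule that subsumes all mixed schedules of length $k$ has length exactly $2k$. It must contain both $\mathsf G^k$ and $\mathsf L^k$, and $(\mathsf{GL})^k$ suffices.

Colour-persistence adds exactly two rules. The first letter is irrelevant, and a local layer can replace a global one.

**Theorem 4.** *Let $w=Xu$ and $w'=X'u'$ be mixed schedules with first letters $X$ and $X'$. Over colour-persistent graphs, $w\preceq w'$ if and only if $u$ can be obtained from $u'$ by deleting letters and changing some letters $\mathsf L$ to $\mathsf G$.*

*Proof sketch.* On these graphs later partitions refine earlier ones, which gives the inclusions. Two paths with edges in two snapshots refute all other inclusions. ∎

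## Depth of Temporal Message Passing

We now ask how long a schedule must be on graphs of a given size.

**Definition 5.** Let $D_{\mathsf{mix}}(N,T)$ be the least $\ell$ with the following property. In every temporal graph with at most $N$ nodes and $T$ snapshots, two nodes separated at some time by a mixed schedule are separated at that time by a mixed schedule of length at most $\ell$. Define $D_{\mathsf{glob}}$ and $D_{\mathsf{loc}}$ in the same way for schedules using only $\mathsf G$ and only $\mathsf L$.

Counting timestamped nodes bounds all three quantities by $NT$. For a single mechanism, the factor $T$ can be removed.

**Theorem 6.** *Both $D_{\mathsf{glob}}(N,T)$ and $D_{\mathsf{loc}}(N,T)$ are at most $N-1$.*

*Proof sketch.* Local layers refine each time point independently. For global layers, group nodes by all messages received up to a given time. If this partition changes in layer $\ell$, it has at least $\ell+1$ classes. ∎

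By the static bound of Kiefer and McKay, this is optimal up to one layer for $N\ge10$. Our main result shows that the factor $T$ returns when the mechanisms are combined. A schedule *contains* a mixed schedule $u$ if it has $u$ as a subsequence, where each $\mathsf J$ may stand for either letter.

**Theorem 7.** *Let $T\ge2$ and $N\ge10T+2$. There is a temporal graph with $N$ nodes, $T$ snapshots, two colours, and $O(N)$ edges and colour changes in total, which has two nodes such that:*

- *some mixed schedule separates them at time $T$;*
- *every schedule that separates them at time $T$, even one with joint layers, contains*

$$\big(\mathsf L^{N-10T}\,\mathsf G\big)^{T-2}\ \mathsf L^{N-10T}.$$

*Proof sketch.* The first snapshot contains a cubic *delay graph* attached to a hub with four nodes $(x,y)\in\mathbb F_2^2$. Nothing happens in the delay graph until the hub is split by $x$. Refinement then runs down the delay graph and back, using about one local layer per node, and finally splits the hub by $y$.

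The colours at time $t$ route this last split to a pair of nodes joined by the only edge of $E_t$. A global layer carries it to time $t+1$, whose colours route it to the coordinate $x$ of the hub. The delay must now be paid again. Its edges belong to $E_1$, so they never transmit what was computed at time $t$ to time $t+1$. ∎

The construction is nearly optimal, and a single schedule achieves the full mixed power on all graphs of a given size.

**Theorem 8.** *Let $k=\min(N,T)-1$. On temporal graphs with at most $N$ nodes and $T$ snapshots, the schedule*

$$\mathsf L^{N-1}\,\mathsf G\,\mathsf L^{N-2}\,\mathsf G\cdots\mathsf G\,\mathsf L^{N-1-k}$$

*separates all nodes that any mixed schedule separates. Moreover, if $2\le T\le N$, then $D_{\mathsf{mix}}(N,T)\le kN-k(k-1)/2$.*

*Proof sketch.* The past influences time $t$ only through one partition of $V$, which becomes finer as $t$ grows. Each strict refinement costs one global layer and one run of local layers. ∎

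**Corollary 9.** *If $T\ge2$, $N\ge10T+2$ and $k=T-1$, then*

$$kN-10k(k+1)\ \le\ D_{\mathsf{mix}}(N,T)\ \le\ kN-k(k-1)/2 .$$

*For $N\ge40$ and all $T$, we have $D_{\mathsf{mix}}(N,T)=\Theta(N\min(N,T))$. Its maximum over $T$ lies between $N^2/40-N$ and $N(N+1)/2$.*

*Proof.* The displayed bounds follow from Theorems 7 and 8. For the other lower bounds, apply Theorem 7 with $\min(T,\lfloor N/20\rfloor)$ snapshots, or use the static bound if $T=1$. The schedule of Theorem 8 has length at most $N\min(N,T)$ and at most $N(N+1)/2$. ∎

This cost arises because past colours are accessible only through messages. Suppose that each node is instead given its colour history as input, in the spirit of the time-then-graph models of Gao and Ribeiro (2022). Later partitions then refine earlier ones, so, as in the proof of Theorem 4, local layers subsume global ones. Hence $N-1$ layers suffice.

## Conclusions

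Combining global and local message passing increases expressive power, and each sequence of layer types has a different power. Reaching the combined power can take quadratically many layers, although each mechanism alone needs only linearly many. These are worst-case statements about distinguishing power, and we make no claim about trained models.

Two questions remain open. One is the constant in front of $N^2$ when $T$ is unrestricted. The other is the depth that joint layers need to reach their own full power when $T\gg N$, since our lower bound covers them but Theorem 8 does not.

# Appendix

A set of nodes is *whole* in a partition if it is a class. It is *split by* a function if its classes are the level sets of that function. All sums of coordinates are taken in $\mathbb F_2$. Every letter *matches* itself, and $\mathsf J$ also matches $\mathsf G$ and $\mathsf L$.

Theorems 3 and 7 use the following lemma.

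**Lemma 10.** *Fix an alphabet $\Gamma\subseteq\{\mathsf G,\mathsf L,\mathsf J\}$ and a mixed schedule $u=u_1\cdots u_k$. Let $\Theta^0,\dots,\Theta^k$ be successively finer states, where $\Theta^0$ refines $(C_1,\dots,C_T)$. Suppose that for all $j<k$ and $X\in\Gamma$:*

- *if $X$ matches $u_{j+1}$, then $\Theta^{j+1}$ refines $X(\Theta^j)$;*
- *otherwise $X(\Theta^j)=\Theta^j$.*

*Then $\Theta^{k-1}$ refines $\Pi^w$ for every $w\in\Gamma^*$ that does not contain $u$.*

*Proof.* Match the letters of $u$ greedily while reading $w$. By induction and monotonicity, $\Theta^j$ refines the current state whenever exactly $j$ letters have been matched. At most $k-1$ letters are ever matched. ∎

## Proof details for Relative Expressiveness of Schedules

### Proof of Theorem 3

Suppose that $w$ is a subsequence of $w'$. The operators are monotone and refine their arguments, so $\Pi^{w'}$ refines $\Pi^w$. Hence $w\preceq w'$.

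For the converse, let $w=w_1\cdots w_k$ with $k\ge1$. Let $s_i$ be $2$ plus the number of letters $\mathsf G$ in $w_1\cdots w_i$, so $s_0=2$.

**Construction.** The graph has times $1,\dots,s_k$ and blocks $X_0,\dots,X_k$. Each block is a copy of $\mathbb F_2^2$ with coordinates $(x,y)$. *Link $i$* joins $(x,y)\in X_{i-1}$ to $(x',y')\in X_i$ whenever $x'=x+y$. It occurs only at time $s_{i-1}$ if $w_i=\mathsf G$, and only at time $1$ if $w_i=\mathsf L$.

The colour of a node in $X_i$ always records $i$. At time $s_i$ it also records $y$. For $X_0$ at time $s_0$, it records both coordinates.

**The schedule $w$ separates.** We claim that $X_i$ is discrete at time $s_i$ after $i$ layers. This holds for $i=0$. When layer $i$ updates time $s_i$, it reads the partition of time $s_{i-1}$ along link $i$. There $X_{i-1}$ is discrete, so the layer reveals $x$ on $X_i$. The colour supplies $y$. In particular, $w$ separates $(0,0),(1,0)\in X_k$ at time $s_k$.

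**Schedules not containing $w$ do not.** Define $\Theta^j$ for $0\le j\le k$ as follows. At time $1$ all blocks are whole. At a time $t\ge2$:

- $X_i$ is discrete for $i<j$.
- $X_j$ is discrete if $t=s_j$, and split by $x$ otherwise.
- For $i>j$, the block $X_i$ is split by $y$ if $t=s_i$, and whole otherwise. As the only exception, if $w_{j+1}=\mathsf G$, then $X_{j+1}$ is split by $x$ at time $s_j$. In this case $s_j\ne s_{j+1}$.

These states are successively finer, and $\Theta^0$ refines the colours. We use two facts about link $i$.

(a) It can split $X_i$ only by $x$. It does not split $X_i$ if, in the partition read, $X_{i-1}$ is whole, split by $x$, or split by $y$. Indeed, $x+y$ then takes both values equally often on each class of $X_{i-1}$.

(b) Likewise, it does not split $X_{i-1}$ if, in the partition read, $X_i$ is whole or split by $y$.

Apply $\mathsf G$ or $\mathsf L$ to $\Theta^j$ with $j<k$. By (a) and (b), time $1$ does not change, and links $i\ge j+2$ have no effect. Links $i\le j$ have no effect at times $t\ge2$, because $X_0,\dots,X_{j-1}$ are discrete and $x$ is constant on the classes of $X_j$. Link $j+1$ can only refine $X_j$ and split $X_{j+1}$ by $x$. Thus $\Theta^{j+1}$ refines the result.

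By (a) and (b), link $j+1$ has an effect only when the partition of time $s_j$ is read. If $w_{j+1}=\mathsf L$, then $\mathsf G$ reads time $1$ along this link, so it changes nothing. If $w_{j+1}=\mathsf G$, then $\mathsf L$ reads time $s_j$ only when updating that same time. There $X_j$ is discrete and $X_{j+1}$ is already split by $x$, so again nothing changes.

Lemma 10 therefore applies with $\Gamma=\{\mathsf G,\mathsf L\}$. The nodes $(0,0),(1,0)\in X_k$ share a class of $\Theta^{k-1}$ at time $s_k$, which finishes the proof. ∎

### Proof of Theorem 4

Call a state *increasing* if $\Pi_t$ refines $\Pi_s$ whenever $s\le t$. Both $\mathsf G$ and $\mathsf L$ preserve this property. On an increasing state, $\mathsf L(\Pi)$ refines $\mathsf G(\Pi)$, because $\mathsf{nb}_s(\Pi_t)$ refines $\mathsf{nb}_s(\Pi_s)$. In a colour-persistent graph all initial partitions coincide. Hence the initial state is increasing, and both letters act on it identically. Together with monotonicity, this proves the "if" direction.

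For the converse, let $w=w_1\cdots w_k$ and take pairs of nodes $Y_0,\dots,Y_k$. Colours record the index of the pair, and the two nodes of $Y_0$ have different colours. Join $Y_{i-1}$ to $Y_i$ by a perfect matching. Put it in $E_2$ if $i=1$ or $w_i=\mathsf G$, and in $E_1$ otherwise.

At time $1$ the pair $Y_0$ is isolated, so $Y_1,\dots,Y_k$ remain whole at that time under every schedule. Suppose that exactly $Y_0,\dots,Y_j$ are split at time $2$, where $j<k$. The next layer can split only $Y_{j+1}$. A local layer does so. A global layer does so exactly when the matching between $Y_j$ and $Y_{j+1}$ lies in $E_2$.

Thus the first letter of $w'$ splits $Y_1$. Its remaining letters greedily match $u$, with $\mathsf L$ matching either letter and $\mathsf G$ matching only $\mathsf G$. So $w'$ splits $Y_k$ at time $2$ exactly under the stated condition, whereas $w$ always does. ∎

## Proof details for Depth of Temporal Message Passing

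### Proof of Theorem 6

The partition $\mathsf L(\Pi)_t$ depends only on $\Pi_t$. Once a local layer leaves it unchanged, it never changes again. Since it has at most $N$ classes, $N-1$ local layers suffice.

For global layers, put $K^0_t=K^\ell_0=\{V\}$, and for $\ell,t\ge1$ put

$$K^\ell_t=\bigwedge_{s\le t}\mathsf{nb}_s\big(\Pi_s^{\mathsf G^{\ell-1}}\big).$$

These partitions become finer as $\ell$ or $t$ grows. Therefore $\Pi_t^{\mathsf G^\ell}=C_t\wedge K_t^\ell$, and

$$K^\ell_t=K^\ell_{t-1}\wedge\mathsf{nb}_t(C_t\wedge K_t^{\ell-1}).\tag{1}$$

We prove by induction on $\ell$ that

$$K^\ell_t\ne K^{\ell-1}_t\quad\text{implies}\quad|K_t^\ell|\ge\ell+1.\tag{2}$$

This is clear for $\ell=1$. For $\ell\ge2$, take the least $s\le t$ with $K^\ell_s\ne K_s^{\ell-1}$. Then $K^\ell_{s-1}=K^{\ell-1}_{s-1}$, so (1) forces $K_s^{\ell-1}\ne K_s^{\ell-2}$. Hence $|K_t^\ell|\ge|K_s^\ell|>|K_s^{\ell-1}|\ge\ell$.

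By (2), no layer $\ell\ge N$ changes anything. ∎

### Proof of Theorem 7

Let $m$ be the largest even integer with $2m+10T-2\le N$, and put $d=2m+2$. Then $m\ge2$ and $d\ge N-10T$. We construct a graph with $2m+10T-2$ nodes and prove the theorem with $d$ in place of $N-10T$. Adding isolated nodes then gives exactly $N$ nodes.

**The delay graph.** The graph $A$ has $2m+14$ nodes and consists of three parts.

- The *ladder* has pairs $P_i=\{p_i^0,p_i^1\}$ for $0\le i\le m$. Its edges are $p_{i-1}^bp_i^b$ and $p_i^0p_i^1$, for $1\le i\le m$ and $b\in\{0,1\}$.
- Two adjacent nodes $r^0,r^1$ are each joined to both nodes of $P_0$.
- The *cap* consists of a 6-cycle $e_1e_2e_3e_4e_5e_6$, a 4-cycle $f_2f_4f_6f_5$, and the edges $e_if_i$ for $i\in\{2,4,5,6\}$. It is attached to the ladder by $p_m^0e_1$ and $p_m^1e_3$.

The graph $A$ is 3-regular. The two nodes in the theorem are $p_0^0$ and $p_0^1$.

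Every node of $A$ outside $P_0$ receives a *type* in $\mathbb F_2$. Nodes of $P_i$ have type $\lceil i/2\rceil\bmod2$, and $r^0,r^1$ have type $0$. The 4-cycle has the type of $P_m$, and the 6-cycle has the other type. We need two properties.

(A1) Each node of $P_2,\dots,P_m$ and of the cap has two neighbours of its own type and one of the other type.

(A2) Each type has $m+6$ nodes.

For (A2), suppose first that $m/2$ is even. Then the ladder is balanced, and the remaining twelve nodes split evenly. If $m/2$ is odd, the ladder has a surplus of four nodes of type $1$. The remaining nodes then have a surplus of four of type $0$.

**The temporal graph.** Add a *hub* $B=\mathbb F_2^2$ with coordinates $(x,y)$. For each $2\le s\le T-1$, add a *cell* $Z_s=\mathbb F_2^3$ with coordinates $(x,y,z)$, and a *latch* $Y_s=\mathbb F_2$ with coordinate $z$. The set $E_1$ consists of the edges of $A$ and the following edges.

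- The node $(x,y)\in B$ is adjacent to $p_0^y$ and to all nodes of type $x$.
- The node $(x,y,z)\in Z_s$ is adjacent to $(x,y)\in B$ and to $z\in Y_s$.

For $2\le s\le T-1$, the only edge of $E_s$ joins the two nodes of $Y_s$. The set $E_T$ is empty.

At time $1$ all nodes are white. At a time $t\ge2$, the following nodes are red and all others are white:

- the nodes of $B$ with $x=0$, if $t=2$;
- the nodes of $Z_{t-1}$ with $x+z=0$, if $t\ge3$;
- the nodes of $Z_t$ with $y+z=0$, if $t\le T-1$.

There are $O(N)$ edges and colour changes in total.

**Step 1. Some mixed schedule separates the two nodes.** By finiteness, some mixed schedule $w$ yields a state fixed by both $\mathsf G$ and $\mathsf L$. Fix $t\ge2$, and call a set *closed* if it is a union of classes of $\Pi_t^w$. Boolean combinations of closed sets are closed. So is the set of nodes with a given number of $E_s$-neighbours in a closed set, for any $s\le t$.

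Neighbours and degrees below refer to $E_1$ unless stated otherwise. Cell nodes have degree $2$, latch nodes $4$, nodes of $A$ have degree $5$, and hub nodes at least $9$. Hence $A$ and $B$ are closed.

We show by induction on $t$ that $P_0$ is split at time $t$, and so is $Y_t$ if $t<T$.

First, $B_0=\{(0,0),(0,1)\}\subseteq B$ is closed. For $t=2$ it is the red part of $B$. For $t\ge3$, the latch $Y_{t-1}$ is split at time $t-1$, and its nodes are the only ones incident to $E_{t-1}$. Since $\mathsf G$ fixes the state, both are singleton classes at time $t$. The red neighbours of $0\in Y_{t-1}$ are the nodes $(0,y,0)\in Z_{t-1}$. Their neighbours in $B$ form $B_0$.

Next, $P_0$ is closed, because it consists of the nodes of $A$ with exactly one neighbour in $B_0$. Hence the set of nodes at any given distance from $P_0$ inside $A$ is closed. At distance $m+1$ this set is $\{e_1,e_3\}$. The only node of $A$ adjacent to both is $e_2$, whose remaining neighbour in $A$ is $f_2$. So $\{f_2\}$ is closed.

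Inside $A$, walks of length two from $f_2$ end exactly in $\{e_1,e_3,e_4,e_5,f_2,f_6\}$. This closed set contains a neighbour of $e_3$, but none of $e_1$. Thus $\{e_3\}$ is closed. Repeatedly taking the unique neighbour closer to $P_0$ shows that $\{p_m^1\},\dots,\{p_0^1\}$ are closed. Hence $P_0$ is split, and $\{p_0^0\}$ is closed.

Finally, let $t<T$. The latch $Y_t$ is closed because only its nodes are incident to $E_t$. So is its neighbourhood $Z_t$. The hub neighbours of $p_0^0$ are those with $y=0$, and their red neighbours in $Z_t$ are the nodes $(x,0,0)$. These are adjacent to $0\in Y_t$ but not to $1\in Y_t$. Hence $Y_t$ is split.

**Step 2. Refinement inside $A$ is slow.** We define successively finer partitions $R_0,\dots,R_{d-1}$ of $A$.

- For $0\le j\le m$, the classes of $R_j$ are $\{r^0,r^1\}$, the pairs $P_0,\dots,P_j$, and two *remainder* classes, which group all other nodes by type.
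- For $1\le i\le m+1$, the classes of $R_{m+i}$ are $\{r^0,r^1\}$, the pairs $P_0,\dots,P_{m+1-i}$, and singletons.

The pair $P_0$ is a class of each $R_j$, and every other class has a single type.

We claim that nodes in one class of $R_{j+1}$ have equally many neighbours in each class of $R_j$. A node in a remainder class of $R_{j+1}$ satisfies (A1), and all its neighbours in $A$ lie in remainder classes of $R_j$. This proves the claim for such classes.

For a class $P_i$ or $\{r^0,r^1\}$ of $R_{j+1}$, the neighbours of its two nodes correspond under exchanging the superscripts $0,1$ and exchanging $e_1,e_3$. Corresponding neighbours share a class of $R_j$. Indeed, $e_1$ and $e_3$ are first separated in $R_{m+1}$, and each later partition splits only the last remaining pair. This proves the claim.

**Step 3. Partitions of the whole graph.** Let $I$ be the partition in which $A$, $B$, each cell and each latch are whole. Define $W_t$ for $3\le t\le T$, and $S_{t,j}$ for $2\le t\le T$ and $0\le j<d$, by the following table. A function in an entry means that the set is split by it. Sets that do not exist are ignored.

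| | $A$ | $B$ | $Z_{t-1}$ | $Y_{t-1}$ | $Z_t$ | $Y_t$ | other cells | other latches |
|---|---|---|---|---|---|---|---|---|
| $W_t$ | whole | whole | $x+z$ | whole | $y+z$ | whole | $z$ | $z$ |
| $S_{t,j}$ | $R_j$ | $x$ | $(x,z)$ | $z$ | $(x,y+z)$ | whole | $(x,z)$ | $z$ |

Let $S_{t,d}$ be discrete. The partitions $W_t,S_{t,0},\dots,S_{t,d}$ are successively finer, and all of them refine $I$ and $C_t$.

*The partitions $I$ and $W_t$ are $E_1$-equitable.* We check each kind of node.

- A node of $A$ has three neighbours in $A$ and two in $B$.
- A hub node has $m+7$ neighbours in $A$, by (A2). It has two neighbours in each cell. They differ only in $z$, so in $W_t$ one lies in each class of that cell.
- A cell node has one neighbour in $B$, and its class determines the class of its latch neighbour.
- A latch node has four neighbours in its cell. If the latch is whole in $W_t$, two of them lie in each class of the cell.

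*For $j<d$, the partition $S_{t,j+1}$ refines $\mathsf{nb}_1(S_{t,j})$.* This is trivial for $j=d-1$. Otherwise we again check each kind of node.

- For nodes of $A$, Step 2 handles the neighbours in $A$. Nodes of equal type have the same hub neighbours. Each node of $P_0$ has one neighbour in each hub class.
- The hub nodes $(x,0)$ and $(x,1)$ have the same neighbours in $A\setminus P_0$, and one each in the class $P_0$. In every cell, both have one neighbour in each of the two classes with this value of $x$.
- The class of a cell node determines the classes of its two neighbours.
- Each node of $Y_t$ has one neighbour in each of the four classes of $Z_t$. All other latch nodes are singletons.

**Step 4. Every separating schedule contains $u=(\mathsf L^d\mathsf G)^{T-2}\mathsf L^d$.** The prefixes of $u$ are the words $(\mathsf L^d\mathsf G)^{q-2}\mathsf L^j$ with $2\le q\le T$ and $0\le j\le d$. To such a prefix assign the state consisting of:

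- $I$ at time $1$;
- the discrete partition at times $2,\dots,q-1$;
- $S_{q,j}$ at time $q$;
- $W_t$ at each time $t>q$.

These states are successively finer, and the first refines the colours. We examine the effect of one layer on such a state.

Along $E_1$, a global layer reads $I$. It has no effect, because $I$ is $E_1$-equitable and all partitions of the state refine $I$. For the latter reason, joint and local layers also read the same partitions along $E_1$. By Step 3, they can affect only time $q$, and only if $j<d$. The result at that time is refined by $S_{q,j+1}$.

Now consider the single edge of $E_s$, where $2\le s\le T-1$. The latch $Y_s$ is a union of classes at every time. So this edge can only split $Y_s$, at a time $t\ge s$ at which $Y_s$ is whole. By the table, $t\in\{s,s+1\}$.

The split happens only if $Y_s$ is split in the partition read. This requires that $t=s+1$, that the layer is global or joint, and that $Y_s$ is split at time $s$. Then time $s$ is discrete while time $s+1$ carries $W_{s+1}$. This means that $s=q$ and $j=d$. In that case the result at time $q+1$ is refined by $S_{q+1,0}$.

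Consequently there are two cases for a proper prefix of $u$.

- If $j<d$, the next letter of $u$ is $\mathsf L$. The letter $\mathsf G$ fixes the state, and the next state refines the results of $\mathsf L$ and $\mathsf J$.
- If $j=d$ and $q<T$, the next letter is $\mathsf G$. The letter $\mathsf L$ fixes the state, and the next state refines the results of $\mathsf G$ and $\mathsf J$.

Lemma 10 thus applies with all three letters. The penultimate state has $S_{T,d-1}$ at time $T$, and $P_0$ is a class of this partition. Hence a schedule that does not contain $u$ cannot separate $p_0^0$ and $p_0^1$ at time $T$. ∎

### Proof of Theorem 8

By adding isolated nodes and final snapshots, we may assume that there are exactly $N$ nodes and $T$ snapshots. Let $\mathrm{cl}_t(P)$ be the coarsest refinement of $P$ that is $E_s$-equitable for all $s\le t$. Starting from $P$ at time $t$, local layers reach $\mathrm{cl}_t(P)$ in at most $N-|P|$ steps. Define

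$$H_0=\{V\},\qquad \Sigma_t=\mathrm{cl}_t(C_t\wedge H_{t-1}),\qquad H_t=H_{t-1}\wedge\mathsf{nb}_t(\Sigma_t).$$

The state $\Sigma$ is fixed by $\mathsf L$. It is also fixed by $\mathsf G$, since $\Sigma_t$ refines $H_t=\bigwedge_{s\le t}\mathsf{nb}_s(\Sigma_s)$. By monotonicity, $\Sigma$ refines $\Pi^w$ for every mixed $w$. Say that $w$ *settles* $t$ if $\Pi_t^w=\Sigma_t$. Every mixed extension of $w$ then settles $t$ too.

We use the following observation.

(∗) If $w$ settles $1,\dots,s$, and $t>s$ satisfies $H_{t-1}=H_s$, then $w\,\mathsf G\,\mathsf L^{a}$ settles $t$ for all $a\ge N-|H_s|$.

Indeed, $\Pi_t^{w\mathsf G}$ refines $C_t\wedge H_s$, so it has at least $|H_s|$ classes. After $a$ local layers it is equitable for $E_1,\dots,E_t$. It then refines $\Sigma_t$, and hence equals it.

Let $s_1<\dots<s_r$ be the times $s\le T-1$ with $H_s\ne H_{s-1}$, and put $s_{r+1}=T$. We have $|H_{s_i}|\ge i+1$, so $r\le k$. The schedule $\mathsf L^{N-1}$ settles all times $t\le s_1$, because $H_{t-1}=\{V\}$ for these times. By (∗), appending the $i$th block $\mathsf G\mathsf L^{N-1-i}$, of length $N-i$, settles all times up to $s_{i+1}$. This proves the first assertion.

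For the second assertion we have $k=T-1\ge1$. If $r<k$, all times are settled by a schedule of length at most $N-1+\sum_{i=1}^{k-1}(N-i)$.

If $r=k$, then $s_i=i$ for all $i$. Put $h=|H_1|$. At time $1$, global and local layers act identically, and $H_1$ refines every $K_1^\ell$ from the proof of Theorem 6. By (2), time $1$ does not change after layer $h-1$, so $\mathsf L^{h-1}$ settles it. By (∗), the schedule $\mathsf L^{h-1}\mathsf G\mathsf L^{N-h}$, of length $N$, settles times $1$ and $2$. Appending blocks $2,\dots,k$ settles all times, with total length $N+\sum_{i=2}^k(N-i)$.

In both cases the length is at most $\sum_{i=0}^{k-1}(N-i)=kN-k(k-1)/2$. ∎
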